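\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NC}{\mathcal{N}_{\mathcal{C}}}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}

\begin{center}
{\Large Asymptotic Normality and Confidence Regions for Monotone Stochastic Variational Inequalities without Second-Order Conditions}

\vspace{0.2cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Yan and Liu constructed confidence regions for the stochastic variational inequality problem from the asymptotic normality of stochastic dual averaging. Their theorems, and later extensions to active manifolds, need a second-order condition at the solution. This condition excludes mixed equilibria of matrix games and problems with a singular reduced Jacobian. We remove it for monotone Lipschitz problems. We give a one-pass method whose last iterate has an asymptotically normal residual whenever the solution is unique. The feasible set may be any closed convex set, and no differentiability, strict complementarity or error bound is assumed. The normal limit of Yan and Liu follows with nonsingularity in place of positive definiteness, and it holds for the last iterate at rate $\sqrt k$. The method evaluates each sample at two points. We prove that with one evaluation per sample no method has the same guarantee. Finally, we construct online confidence regions that are asymptotically valid on the whole class and whose size adapts to the unknown conditioning of the problem.

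\section{Introduction}

Let $\C\subset\R^n$ be closed and convex, and let $f(x):=\E[F(x,\xi)]$, where $F:\C\times\Xi\to\R^n$ is measurable and $\xi$ is a random vector. The stochastic variational inequality problem (SVIP) asks for $x\in\C$ with
\begin{equation}\label{svi}
(y-x)^Tf(x)\ge 0\quad\text{for all } y\in\C .
\end{equation}
Equivalently, $0\in f(x)+\NC(x)$, where $\NC(x)$ is the normal cone. The model contains stochastic convex programs, complementarity problems and equilibria of games. The map $f$ is accessible only through independent and identically distributed (iid) samples $\xi_1,\xi_2,\dots$, so a computed solution should be accompanied by a confidence region.

Sample average approximation (SAA) replaces $f$ by an empirical mean and solves the resulting problem. Its limit theory is classical \cite{KR}, and Lu and Budhiraja \cite{LB} derived confidence regions from it by means of the normal map. In general SAA must store the whole sample.

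Stochastic approximation (SA) discards each sample after use. For smooth equations, averaged SA iterates are asymptotically normal \cite{PJ}. Duchi and Ruan \cite{DR} proved this for a stochastic dual averaging method (SDA) applied to linearly constrained convex programs. Yan and Liu \cite{YL} studied SDA for (\ref{svi}) with polyhedral $\C$ and step-sizes $\alpha_0k^{-\beta}$. They state asymptotic normality of the average at rate $\sqrt k$ \cite[Theorem 2.1]{YL} and, for bounded $\C$ and $\beta\in(2/3,1)$, of the last iterate at rate $k^{\beta/2}$ \cite[Theorem 2.3]{YL}. They also give plug-in and batch-means estimators of the covariance. Two structural conditions are imposed at the solution $x^*$: strict complementarity, and positive definiteness of $\nabla f(x^*)$ on the subspace defined by the active constraints. Davis, Drusvyatskiy and Jiang \cite{DDJ} later treated curved constraints and nonsmooth inclusions, and Jiang et al.\ \cite{JRB} obtained rates for batch means in that setting. Both papers require an active manifold and a strong monotonicity condition along it.

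Without strong monotonicity, a natural measure of error is the residual $f(x)+\nu$ with $\nu\in\NC(x)$. Its size has been bounded for stochastic Halpern iterations and for recursively regularized methods \cite{CSGD,CL,JLZ}. Such complexity bounds do not determine a limit distribution.

In this paper we obtain the limit distribution. Our method returns, after $k$ samples, a point $\hat x_k\in\C$ and a vector $\hat\nu_k\in\NC(\hat x_k)$. For every monotone Lipschitz SVIP with a unique solution and finite variance, Theorem \ref{thm:main} gives
\begin{equation}\label{intro}
\sqrt k\,\bigl(f(\hat x_k)+\hat\nu_k\bigr)=-Z_k+o_P(1),\qquad
Z_k:=\frac1{\sqrt k}\sum_{j=1}^k\bigl(F(x^*,\xi_j)-f(x^*)\bigr).
\end{equation}
The law of $\hat x_k$ is then a matter of deterministic sensitivity analysis (Theorem \ref{thm:transfer}). In the polyhedral setting of \cite{YL}, the last iterate is normal at rate $\sqrt k$ as soon as the reduced Jacobian is nonsingular (Theorem \ref{thm:poly}). This covers every stochastic matrix game with a unique equilibrium. For inference we obtain exact ellipsoids in that setting. We also obtain regions that are valid without any regularity and whose size matches a local lower bound up to constants (Theorems \ref{thm:region} and \ref{thm:size}).

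The comparison with \cite{YL} needs two qualifications. First, we assume monotonicity, and Lipschitz continuity rather than calmness at $x^*$. Monotonicity is not listed in \cite{YL}, but convergence is taken there from \cite[Theorem 2]{DR}, which concerns gradients of convex functions. Second, we change the algorithm. Theorem \ref{thm:lower} shows that this is unavoidable: (\ref{intro}) fails on some problem for every method that, like SDA, evaluates each sample at one point.

Section 2 proves the limit theorems. Section 3 estimates the covariance matrices, and Section 4 gives the confidence regions and two examples. Three elementary lemmas are deferred to the Appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\Pi_\C$ for the projection onto $\C$, $e_i$ for the coordinate vectors and $J^\dagger$ for the Moore--Penrose inverse of $J$. The upper $\alpha$-quantile of the $\chi^2$ law with $n$ degrees of freedom is $\chi^2_\alpha(n)$. The symbols $o_P(1)$ and $O_P(1)$ mean convergence to zero in probability and tightness, and `a.s.' means almost surely.

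\section{Asymptotic normality}

We work under the following assumption.

\begin{assu}\label{ass}
\leavevmode
\begin{itemize}
\item[(i)] The map $f$ is monotone on $\C$, and (\ref{svi}) has a unique solution $x^*$.
\item[(ii)] $\|F(x,\xi)-F(y,\xi)\|\le L(\xi)\|x-y\|$ for all $x,y\in\C$, where $L^2:=\E[L(\xi)^2]<\infty$.
\item[(iii)] The matrix $\Sigma:=\operatorname{Cov}(F(x^*,\xi))$ is finite.
\end{itemize}
\end{assu}

Define the solution map and its modulus of continuity by
\[
S(v):=\{x\in\C: v\in f(x)+\NC(x)\},\qquad
\omega(t):=\sup\{\|x-x^*\|:x\in S(v),\ \|v\|\le t\}.
\]
By Lemma \ref{lem:omega}, $\omega(t)\to0$ as $t\downarrow0$. We assume no rate for this convergence. Put
\[
h(q):=q/\|q\|^{1/2}\ \ (q\ne0),\qquad h(0):=0,\qquad \psi(q):=q+h(q).
\]

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1.} Anchored recursive averaging for SVIP (\ref{svi})
\smallskip\hrule\smallskip
\noindent{\bf Input:} $x_1\in\C$ and a perturbation $u\in\R^n$. Initially $\theta=1$.

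\noindent A \emph{run} sets $x_0=x_1$, $z_0=0$ and repeats the following steps for $k=1,2,\dots$
\begin{enumerate}
\item Draw a new sample $\xi_k$ and set $z_k=z_{k-1}+kF(x_k,\xi_k)-(k-1)F(x_{k-1},\xi_k)$.
\item With $\bar x_k=\frac1k\sum_{j=1}^kx_j$, set
\[
y_k=x_k-\frac1k\Bigl[\theta\Bigl(\frac{z_k}{\sqrt k}-u\Bigr)+\psi(x_k-\bar x_k)\Bigr].
\]
\item Set $x_{k+1}=\Pi_\C(y_k)$ and $\nu_{k+1}=\sqrt k\,(y_k-x_{k+1})/\theta$.
\item If $\|x_{k+1}-x_k\|>\theta^{-1}k^{-3/4}$, abandon the run, halve $\theta$ and begin a new run.
\end{enumerate}
\hrule\medskip

Outside the analysis of a single run, $k$ counts all samples drawn, and $(\hat x_k,\hat\nu_k)$ is the pair computed in Step 3 from the $k$-th sample. Thus $\hat\nu_k\in\NC(\hat x_k)$. To estimate $x^*$ one takes $u=0$; other values are used in Section 3. The method needs two evaluations of $F$ and one projection per sample, uses $O(n)$ memory, and requires no knowledge of problem constants.

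Step 1 is the recursive estimator of ROOT-SGD \cite{ROOT}, which has an optimal normal limit for unconstrained strongly convex minimization; see also \cite{CO}. Attraction to an anchor goes back to Halpern \cite{Hal}, and moving anchors appear in \cite{AZ,CL}. Step 4 is in the spirit of expanding truncations \cite{Chen}. What makes (\ref{intro}) possible is the term $h$. The anchor force must vanish, so that it leaves no bias, while its slope must diverge, so that it damps the oscillations that monotonicity permits. The map $h$ has both properties as $x_k-\bar x_k\to0$, however slowly this happens.

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{ass} holds, and fix $u\in\R^n$. Then a.s.\ only finitely many runs are abandoned, $\hat x_k\to x^*$ and $f(\hat x_k)+\hat\nu_k\to0$. Moreover,
\begin{equation}\label{main}
\sqrt k\,\bigl(f(\hat x_k)+\hat\nu_k\bigr)=u-Z_k+o_P(1)\ \dto\ \mathcal N(u,\Sigma).
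\end{equation}
\end{thm}

The proof rests on three lemmas. They concern a single run with a fixed $\theta\in(0,1]$ and with Step 4 switched off. Let $\E_k$ denote expectation given $\xi_1,\dots,\xi_k$, and put
\begin{gather*}
\Delta_k=x_k-x^*,\qquad \bar\Delta_k=\bar x_k-x^*,\qquad W_k=\|\Delta_{k+1}\|^2+\|\bar\Delta_k\|^2,\\
p_k=k(x_{k+1}-x_k),\qquad q_k=x_k-\bar x_k,\qquad \varepsilon_k(x)=F(x,\xi_k)-f(x),\\
m_k=k\varepsilon_k(x_k)-(k-1)\varepsilon_k(x_{k-1}),\qquad Y_k=k^{-1/2}\textstyle\sum_{j=1}^km_j .
\end{gather*}
The variables $x_{k+1},p_k,W_k,Y_k$ are functions of $\xi_1,\dots,\xi_k$. Since $F(\cdot,\xi)$ and $\psi$ grow at most linearly, induction shows that for each fixed $k$ the numbers $\E W_k$, $\E\|p_k\|^2$ and $\E\|Y_k\|^2$ are bounded uniformly in $\theta$. We have $\E_{k-1}m_k=0$. Writing $m_k=\varepsilon_k(x_k)+(k-1)(\varepsilon_k(x_k)-\varepsilon_k(x_{k-1}))$ gives
\begin{align}
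\E_{k-1}\|m_k-\varepsilon_k(x^*)\|^2&\le2L^2\bigl(\|\Delta_k\|^2+\|p_{k-1}\|^2\bigr),\label{m1}\\
\E_{k-1}\|m_k\|^2&\le2\operatorname{tr}\Sigma+4L^2\bigl(\|\Delta_k\|^2+\|p_{k-1}\|^2\bigr).\label{m2}
\end{align}
Step 1 telescopes to $z_k=kf(x_k)+\sqrt k\,Y_k$. Steps 2 and 3 therefore give the identity
\begin{equation}\label{id}
\theta\sqrt k\,\bigl(f(x_k)+\nu_{k+1}\bigr)=\theta(u-Y_k)-p_k-\psi(q_k).
\end{equation}
The event that Step 4 would never abandon the run is
\[
G:=\{\|p_k\|\le k^{1/4}/\theta\ \text{ for all }k\ge1\}.
\]

\begin{lema}\label{lem:step}
Suppose that Assumption \ref{ass} holds. There are $c\ge1$ and $k_0\ge2$, depending only on $L,\Sigma,u$, such that for all $\theta\in(0,1]$ and $k>k_0$,
\begin{align}
\E_{k-1}\|Y_k\|^2&\le\Bigl(1-\frac1k\Bigr)\|Y_{k-1}\|^2+\frac ck\bigl(1+W_{k-1}+\|p_{k-1}\|^2\bigr),\label{Y}\\
\E_{k-1}W_k&\le\Bigl(1+\frac{1/4+c\theta^2}k\Bigr)W_{k-1}+\frac ck\bigl(1+\theta^2\|Y_{k-1}\|^2+\theta^2\|p_{k-1}\|^2\bigr).\label{W}
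\end{align}
In addition, for every $\kappa\ge0$, on the event $\{\kappa(\|q_k\|^{1/2}+\|q_{k-1}\|^{1/2})\le1\}$,
\begin{equation}\label{p}
\E_{k-1}\|p_k\|^2\le\Bigl(1-\frac{1/2+2\kappa-c\theta^2}k\Bigr)\|p_{k-1}\|^2+\frac ck\bigl(1+W_{k-1}+\theta^2\|Y_{k-1}\|^2\bigr).
\end{equation}
\end{lema}

\begin{proof}
The constant $c$ may increase from line to line. Inequality (\ref{Y}) follows from (\ref{m2}) and
\begin{equation}\label{Yrec}
Y_k=\rho^{-1}Y_{k-1}+m_k/\sqrt k,\qquad \rho:=\sqrt{k/(k-1)} .
\end{equation}
Write $p=p_{k-1}$ and $q'=(1-1/k)q_{k-1}$. The definition of $\bar x_k$ gives
\[
q_k=(1-1/k)(\Delta_k-\bar\Delta_{k-1})=q'+p/k,
\]
and consequently
\begin{equation}\label{q}
\|q_k\|^2\le2W_{k-1},\qquad \|q_{k-1}\|^2\le16W_{k-1}+8\|p\|^2/k^2 .
\end{equation}

\emph{Proof of (\ref{W}).} Let $r=h(q_k)+\theta(Y_k-u)$. Since $x^*=\Pi_\C(x^*-\theta k^{-1/2}f(x^*))$ and $\Pi_\C$ is nonexpansive,
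\[
\|\Delta_{k+1}\|\le\bigl\|\Delta_k-\theta k^{-1/2}(f(x_k)-f(x^*))-(q_k+r)/k\bigr\| .
\]
We square and use the monotonicity of $f$:
\[
\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2-\frac2k\Delta_k^Tq_k+\frac2k\|\Delta_k\|\|r\|+\frac{2\theta^2L^2}k\|\Delta_k\|^2+\frac4{k^2}\bigl(\|q_k\|^2+\|r\|^2\bigr).
\]
We have $-2\Delta_k^Tq_k\le\|\bar\Delta_k\|^2-\|\Delta_k\|^2$ and, by convexity, $\|\bar\Delta_k\|^2\le(1-\frac1k)\|\bar\Delta_{k-1}\|^2+\frac1k\|\Delta_k\|^2$. Hence
\[
\|\Delta_k\|^2-\tfrac2k\Delta_k^Tq_k+\|\bar\Delta_k\|^2\le(1+k^{-2})W_{k-1}.
\]
Together with $2\|\Delta_k\|\|r\|\le W_{k-1}/16+16\|r\|^2$ and (\ref{q}), this yields
\[
W_k\le\Bigl(1+\frac{1/16+2\theta^2L^2}k+\frac9{k^2}\Bigr)W_{k-1}+\frac{20}k\|r\|^2 .
\]
Because $\|h(q_k)\|^2=\|q_k\|\le\sqrt{2W_{k-1}}$, we have $20\|r\|^2\le W_{k-1}/16+c(1+\theta^2\|Y_k\|^2)$. Applying (\ref{Y}) proves (\ref{W}) for $k\ge72$.

\emph{Proof of (\ref{p}).} From (\ref{id}) at $k$ subtract $\rho$ times (\ref{id}) at $k-1$, and use (\ref{Yrec}). The result is
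\begin{equation}\label{diff}
p_k+\theta\sqrt k\,(\nu_{k+1}-\nu_k)=\rho p-g+w-\theta m_k/\sqrt k,
\end{equation}
where
\begin{align*}
g&=\theta\sqrt k\,\bigl(f(x_k)-f(x_{k-1})\bigr)+\psi(q_k)-\psi(q'),\\
w&=\rho\psi(q_{k-1})-\psi(q')+\theta(\rho-\rho^{-1})Y_{k-1}-\theta(\rho-1)u .
\end{align*}
Monotonicity of $\NC$ gives $(\nu_{k+1}-\nu_k)^Tp_k\ge0$, so $\|p_k\|$ is at most the norm of either side of (\ref{diff}). The vectors $p,g,w$ are functions of $\xi_1,\dots,\xi_{k-1}$. Therefore
\begin{equation}\label{expand}
\E_{k-1}\|p_k\|^2\le\rho^2\|p\|^2-2\rho\,g^Tp+2\rho\|p\|\|w\|+2\|g\|^2+2\|w\|^2+\frac{\theta^2}k\E_{k-1}\|m_k\|^2 .
\end{equation}
Recall that $x_k-x_{k-1}=p/(k-1)$, $q_k-q'=p/k$ and $\|q'\|\le\|q_{k-1}\|$. On the stated event, Assumption \ref{ass} and Lemma \ref{lem:h} give
\[
g^Tp\ge\frac{1+\kappa}k\|p\|^2,\qquad
\|g\|^2\le\frac{12\theta^2L^2}k\|p\|^2+\frac3{k^2}\|p\|^2+\frac9k\|p\| .
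\]
Next, $\rho\psi(q_{k-1})-\psi(q')=(\rho-\rho^{-2})q_{k-1}+(\rho-\rho^{-1})h(q_{k-1})$ and $\rho=1+O(1/k)$. Thus
\[
\|w\|\le\frac ck\bigl(1+\|q_{k-1}\|+\theta\|Y_{k-1}\|\bigr).
\]
Insert these bounds in (\ref{expand}), together with (\ref{m2}), (\ref{q}) and
\[
2\rho\|p\|\|w\|\le\frac{\|p\|^2}{8k}+16k\|w\|^2,\qquad 18\|p\|\le\frac{\|p\|^2}8+648 .
\]
Since $1\le\rho^2=1+1/k+O(k^{-2})$, the coefficient of $\|p\|^2$ is at most
\[
1+\frac{1-2(1+\kappa)+1/4+c\theta^2}k+\frac c{k^2}.
\]
The other terms total at most $\frac ck(1+W_{k-1}+\theta^2\|Y_{k-1}\|^2)$. This proves (\ref{p}) for $k\ge4c$.
\end{proof}

The second lemma shows that a run with small $\theta$ is rarely abandoned.

\begin{lema}\label{lem:restart}
Suppose that Assumption \ref{ass} holds. Then $\PP(G^c)=O(\theta^2)$ as $\theta\downarrow0$.
\end{lema}

\begin{proof}
Let $a=1/(8c)$ and $V_k=W_k+a\|p_k\|^2+\theta\|Y_k\|^2$. For $k>k_0$, Lemma \ref{lem:step} with $\kappa=0$ gives
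\begin{align*}
k(\E_{k-1}V_k-V_{k-1})\le{}&\bigl(\tfrac38+c\theta^2+c\theta\bigr)W_{k-1}
+\bigl(-\tfrac a2+2c\theta^2+c\theta\bigr)\|p_{k-1}\|^2\\
&+(2c\theta^2-\theta)\|Y_{k-1}\|^2+3c .
\end{align*}
For small $\theta$ the right side is at most $\frac12(V_{k-1}+6c)$. Since $1+\frac1{2k}\le\sqrt{k/(k-1)}$, the sequence $(V_k+6c)/\sqrt k$, $k\ge k_0$, is a nonnegative supermartingale. Its initial mean is bounded uniformly in $\theta$. If $\|p_k\|>k^{1/4}/\theta$ for some $k\ge k_0$, the supermartingale exceeds $a/\theta^2$. By the maximal inequality, this has probability $O(\theta^2)$. Markov's inequality gives the same bound for each $k<k_0$.
\end{proof}

The third lemma treats a run that is never abandoned. It holds for every $\theta\in(0,1]$, which is why $L$ need not be known.

\begin{lema}\label{lem:local}
Suppose that Assumption \ref{ass} holds. Then $f(x_k)+\nu_k\to0$ and $x_k\to x^*$ a.s.\ on $G$. Moreover, $R_k1_G\to0$ in probability, where
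\[
R_k:=\sqrt k\,\bigl(f(x_{k+1})+\nu_{k+1}\bigr)-u+Z_k .
\]
\end{lema}

\begin{proof}
On $G$ we have $\|x_k-x_1\|\le4k^{1/4}/\theta$. Hence $\Delta_k$, $p_k$ and $\psi(q_k)$ are $O(k^{1/4})$ there, and (\ref{m2}) gives $\sum_kk^{-2}\E_{k-1}\|m_k\|^2<\infty$. The martingale convergence theorem and Kronecker's lemma show that $Y_k/\sqrt k\to0$ a.s.\ on $G$. By (\ref{id}) and $\|f(x_{k+1})-f(x_k)\|\le L\|p_k\|/k$, the residual $f(x_{k+1})+\nu_{k+1}$ tends to zero. Lemma \ref{lem:omega} then gives $x_k\to x^*$, and so also $\bar x_k\to x^*$, a.s.\ on $G$.

We next show that $p_k$ is small. Put $\kappa=(8\delta)^{-1/2}$ and $\lambda=2\kappa-c$, where $\delta\in(0,1)$ is so small that $\lambda\ge2c^2+1/2$. For $k\ge l\ge k_0$ let
\[
E_k=\{\|\Delta_j\|\le\delta\text{ and }\|\bar\Delta_j\|\le\delta\text{ for }l\le j\le k+1\}.
\]
These events decrease in $k$, and $E_k$ is determined by $\xi_1,\dots,\xi_k$. For $k>l$, on $E_{k-1}$ we have $W_{k-1}\le2$ and $\|q_k\|,\|q_{k-1}\|\le2\delta$, so (\ref{p}) applies with this $\kappa$. Set $\pi_k=\E[\|p_k\|^21_{E_k}]$ and $\eta_k=\E[\|Y_k\|^21_{E_k}]$. Then
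\begin{equation}\label{pair}
\pi_k\le\Bigl(1-\frac\lambda k\Bigr)\pi_{k-1}+\frac ck(3+\eta_{k-1}),\qquad
\eta_k\le\Bigl(1-\frac1k\Bigr)\eta_{k-1}+\frac ck(3+\pi_{k-1}).
\end{equation}
By the choice of $\lambda$,
\[
\pi_k+2c\eta_k\le\Bigl(1-\frac1{2k}\Bigr)(\pi_{k-1}+2c\eta_{k-1})+\frac{9c^2}k .
\]
Lemma \ref{lem:rec} gives $\limsup\eta_k\le9c$. Applied to the first inequality in (\ref{pair}), it then gives
\begin{equation}\label{small}
\limsup_{k\to\infty}\pi_k\le12c^2/\lambda=O(\sqrt\delta).
\end{equation}
Here and below the implied constants do not depend on $l$ or $\delta$.

By (\ref{id}),
\[
R_k=\sqrt k\,\bigl(f(x_{k+1})-f(x_k)\bigr)-(Y_k-Z_k)-\bigl(p_k+\psi(q_k)\bigr)/\theta .
\]
The first term has norm at most $L\|p_k\|/\sqrt k$. On $E_k$ we have $\|\psi(q_k)\|^2=O(\delta)$ and
\[
Y_k-Z_k=\frac1{\sqrt k}\sum_{j=1}^l\bigl(m_j-\varepsilon_j(x^*)\bigr)+\frac1{\sqrt k}\sum_{j=l+1}^k\bigl(m_j-\varepsilon_j(x^*)\bigr)1_{E_{j-1}} .
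\]
The first part tends to zero in mean square. The second is a normalized sum of martingale differences, and by (\ref{m1}) its second moment is at most $\frac{2L^2}k\sum_{j=l+1}^k(\delta^2+\pi_{j-1})$. With (\ref{small}) we obtain $\limsup_k\E[\|R_k\|^21_{E_k}]=O(\sqrt\delta)$. Thus, for every $t>0$,
\[
\limsup_{k\to\infty}\PP\bigl(G\cap\{\|R_k\|>t\}\bigr)\le\PP\Bigl(G\setminus\bigcap_{k\ge l}E_k\Bigr)+\frac{O(\sqrt\delta)}{t^2}.
\]
The first term on the right vanishes as $l\to\infty$, by the first paragraph. Finally let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each run begins after a stopping time, so its samples are iid and independent of the past. By Lemma \ref{lem:restart}, the probability that the run with $\theta=2^{-j}$ is started and abandoned tends to zero as $j\to\infty$. Hence there is a.s.\ a last run.

For integers $j,t\ge0$, let $\Omega_{j,t}$ be the event that the last run has $\theta=2^{-j}$ and uses $\xi_{t+1},\xi_{t+2},\dots$. Apply Lemma \ref{lem:local} to the run with these fixed data. Its event $G$ contains $\Omega_{j,t}$. So on $\Omega_{j,t}$ the a.s.\ assertions hold, and
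\[
\sqrt{k-t}\,\bigl(f(\hat x_k)+\hat\nu_k\bigr)=u-\frac1{\sqrt{k-t}}\sum_{i=t+1}^k\varepsilon_i(x^*)+o_P(1).
\]
For fixed $t$ this is equivalent to the expansion in (\ref{main}). The events $\Omega_{j,t}$ form a countable partition up to a null set, so the expansion holds on the whole space. The central limit theorem for $Z_k$ gives the limit law.
\end{proof}

Consistent SAA solutions satisfy (\ref{intro}) as well, by asymptotic equicontinuity of Lipschitz classes \cite[Example 19.7 and Lemma 19.24]{vdV}. Algorithm 1 thus reproduces the SAA residual to first order. We now pass from the residual to the iterate.

\begin{thm}\label{thm:transfer}
Suppose that (i) Assumption \ref{ass} holds, (ii) there are matrices $B_k$ and a continuous map $\Phi$ such that, for every $M>0$,
\[
\sup\bigl\{\|B_k(x-x^*)-\Phi(v)\|:\ \|v\|\le M,\ x\in S(v/\sqrt k)\bigr\}\to0 .
\]
Then $B_k(\hat x_k-x^*)=\Phi(u-Z_k)+o_P(1)$.
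\end{thm}

\begin{proof}
Let $v_k$ be the left side of (\ref{main}). It is tight and $\hat x_k\in S(v_k/\sqrt k)$, so $B_k(\hat x_k-x^*)=\Phi(v_k)+o_P(1)$. Now use (\ref{main}) and the uniform continuity of $\Phi$ on bounded sets.
\end{proof}

If $S$ is single-valued and smooth near $0$, and $u=0$, then $\sqrt k(\hat x_k-x^*)$ has a normal limit with covariance $\nabla S(0)\Sigma\nabla S(0)^T$. This is the covariance in the local minimax bound of \cite{DDJ}.

For the setting of \cite{YL}, let $\C=\{x:Ax\le b,\ Dx\le d\}$ with $Ax^*=b$ and $Dx^*<d$. Let $P_A$ be the orthogonal projection onto $\T:=\{x:Ax=0\}$.

\begin{thm}\label{thm:poly}
Suppose that (i) Assumption \ref{ass} holds and $\C$ is the polyhedron above, (ii) $-f(x^*)$ lies in the relative interior of $\NC(x^*)$, (iii) $f(x)=f(x^*)+H(x-x^*)+o(\|x-x^*\|)$ on $\C$, and $J:=P_AHP_A$ is injective on $\T$. Then a.s.\ $A\hat x_k=b$ for all large $k$, and
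\[
\sqrt k\,(\hat x_k-x^*)=J^\dagger(u-Z_k)+o_P(1).
\]
In particular, for $u=0$,
\[
\sqrt k\,(\hat x_k-x^*)\dto\mathcal N(0,\Gamma),\qquad\Gamma:=J^\dagger\Sigma(J^\dagger)^T .
\]
\end{thm}

\begin{proof}
Let $v\to0$, $x\in S(v)$ and $\nu=v-f(x)\in\NC(x)$. By Lemma \ref{lem:omega}, $x\to x^*$ and $\nu\to-f(x^*)$. For small $v$ we have $Dx<d$, so $\nu=A^T\mu$ with $\mu\ge0$ and $\mu^T(Ax-b)=0$. Hence $\nu\in\NC(x^*)$ and $\nu^T(x-x^*)=0$. By (ii), $\nu$ lies in the relative interior of $\NC(x^*)$ for small $v$.

The linear form $\nu'\mapsto(x-x^*)^T\nu'$ is nonpositive on $\NC(x^*)$ and vanishes at a relative interior point. It therefore vanishes on the whole cone, which means that $x-x^*\in\T$. Since $P_A\nu=P_Af(x^*)=0$, condition (iii) gives $P_Av=J(x-x^*)+o(\|x-x^*\|)$. The matrix $J^\dagger$ inverts $J$ on $\T$ and vanishes on $\T^\perp$. Thus $x-x^*=J^\dagger v+o(\|v\|)$. Now apply Theorem \ref{thm:main}, and Theorem \ref{thm:transfer} with $B_k=\sqrt k\,\mathbf I_n$ and $\Phi(v)=J^\dagger v$.
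\end{proof}

Theorem \ref{thm:poly} replaces the condition $x^THx\ge\mu\|x\|^2$ on $\T$ by nonsingularity. It needs neither a quadratic Taylor remainder nor boundedness of $\C$, and the last iterate attains the rate that \cite{YL} obtains only for the average. In \cite{YL} the covariance is written with $P_AH^\dagger P_A$, which is identified there with $J^\dagger$. These matrices can differ, and a transpose is needed when $H$ is not symmetric, so we use the form $\Gamma$.

We close the section by showing that the second evaluation in Step 1 is necessary. A \emph{one-point method} chooses, possibly at random, a point $y_k$ from its past observations, observes $F(y_k,\xi_k)$, and reports an estimate $\hat x_k$. SDA is such a method, whatever the step-sizes and averaging weights. The proof uses noisy binary search, as does the minimax bound of Foster et al.\ \cite{FSSSSW}. We nest infinitely many searches to obtain one fixed problem.

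\begin{thm}\label{thm:lower}
For every one-point method there is a nondecreasing $1$-Lipschitz function $f:\R\to\R$ with a unique zero such that the following holds. For $\C=\R$ and $F(x,\xi)=f(x)+\xi$ with $\xi\sim\mathcal N(0,1)$, we have $\sqrt k\,|f(\hat x_k)|\to\infty$ in probability along a subsequence.
\end{thm}

\begin{proof}
Let $I_1=[0,3]$ and $N_i=\lceil4^ie^{i^2+1}\rceil$. Divide the middle third of $I_i$ into $N_i$ equal closed cells, and choose $I_{i+1}$ among them uniformly and independently of the earlier choices. The numbers $\lambda_i=|I_i|/3$ are deterministic.

Set $f=-1$ on $(-\infty,0]$ and $f=1$ on $[3,\infty)$. On the left third of $I_i$ let $f$ increase linearly from $-\lambda_i$ to $-\lambda_{i+1}$, and on the right third from $\lambda_{i+1}$ to $\lambda_i$. On the middle third let $f=-\lambda_{i+1}$ to the left of $I_{i+1}$ and $f=\lambda_{i+1}$ to the right of it. Let $f$ vanish at the common point of the $I_i$. Then $f$ is nondecreasing and $1$-Lipschitz, and it has one zero. With $k_i=\lceil i^2/\lambda_{i+1}^2\rceil$, we have $\sqrt{k_i}\,|f|\ge i$ outside the interior of $I_{i+1}$. Let $Q_i$ be the event that $\hat x_{k_i}$ lies in this interior.

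Let $f_i$ be zero on the middle third of $I_i$ and equal to $f$ elsewhere. It depends only on $I_1,\dots,I_i$, and $|f-f_i|\le\lambda_{i+1}$. Denote by $\PP_f$ and $\PP_{f_i}$ the laws of the first $k_i$ steps under the two mean functions. Their likelihood ratio is $\prod_{j\le k_i}\exp(\delta_j\zeta_j-\delta_j^2/2)$, where $\delta_j=(f-f_i)(y_j)$ is predictable and the $\zeta_j$ are iid standard normal under $\PP_{f_i}$. By successive conditioning, its second moment is at most $\exp(k_i\lambda_{i+1}^2)\le e^{i^2+1}$. Therefore
\[
\PP_f(Q_i)\le\bigl(e^{i^2+1}\PP_{f_i}(Q_i)\bigr)^{1/2}.
\]
Given $I_1,\dots,I_i$, the average of $\PP_{f_i}(Q_i)$ over the choice of $I_{i+1}$ is at most $1/N_i$. By Jensen's inequality, the mean of $\PP_f(Q_i)$ over $f$ is at most $2^{-i}$. Hence $\sum_i\PP_f(Q_i)<\infty$ for some $f$, and for this $f$ we have $\PP_f(\sqrt{k_i}\,|f(\hat x_{k_i})|\ge i)\to1$.
\end{proof}

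\section{Estimator for the covariance matrix}

To use the limit theorems we must estimate $\Sigma$ and, in the setting of Theorem \ref{thm:poly}, also $\Gamma$. Neither estimator below evaluates a Jacobian. From now on $\hat x_k$ is the output of Algorithm 1 with $u=0$.

\subsection{Plug-in method}

Let $X_j$ be the current iterate when the $j$-th sample is drawn, so that $F_j:=F(X_j,\xi_j)$ is computed in Step 1. Put
\[
\Sigma_k=\frac1k\sum_{j=1}^kF_jF_j^T-\Bigl(\frac1k\sum_{j=1}^kF_j\Bigr)\Bigl(\frac1k\sum_{j=1}^kF_j\Bigr)^T .
\]
This estimator and the argument for it are those of \cite[Theorem 3.1]{YL}.

\begin{lema}\label{lem:sigma}
Suppose that Assumption \ref{ass} holds. Then $\Sigma_k\to\Sigma$ a.s.
\end{lema}

\begin{proof}
By Theorem \ref{thm:main}, $X_j\to x^*$ a.s. The strong law for $L(\xi_j)^2$ then gives
\[
\frac1k\sum_{j=1}^k\|F_j-F(x^*,\xi_j)\|^2\le\frac1k\sum_{j=1}^kL(\xi_j)^2\|X_j-x^*\|^2\to0\quad\text{a.s.}
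\]
By the Cauchy--Schwarz inequality, $\Sigma_k$ has the same limit as the sample covariance of the vectors $F(x^*,\xi_j)$.
\end{proof}

\subsection{Perturbation method}

Fix $\alpha\in(0,1)$ and $\gamma>0$, and put $\Lambda_k=\Sigma_k+\gamma\mathbf I_n$. Let $s_k$ be the smallest power of two with
\begin{equation}\label{s}
s_k\ge\max_{j\le k}2\sqrt{n\,\chi^2_\alpha(n)\,\|\Lambda_j\|},
\end{equation}
and let $U_k=\{\pm s_ke_1,\dots,\pm s_ke_n\}$. For each $u\in U_k$, run a copy of Algorithm 1 with perturbation $u$ on the same stream of samples. Whenever $s_k$ changes, start these $2n$ copies afresh with $\xi_k$. Denote their outputs by $(\hat x_k^u,\hat\nu_k^u)$. The total memory is $O(n^2)$. For the analysis, put
\[
Z_k^u:=u-\sqrt k\,\bigl(f(\hat x_k^u)+\hat\nu_k^u\bigr).
\]

\begin{lema}\label{lem:copies}
Suppose that Assumption \ref{ass} holds. Then $s_k$ is a.s.\ eventually constant, and $\max_{u\in U_k}\|Z_k^u-Z_k\|=o_P(1)$.
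\end{lema}

\begin{proof}
The first claim follows from Lemma \ref{lem:sigma}. Partition the sample space according to the final value of $s_k$ and the time at which it is reached. On each of these countably many events, the copies eventually coincide with $2n$ copies that have deterministic perturbations and a deterministic starting time. Theorem \ref{thm:main} applies to the latter, and omitting a fixed number of initial samples does not affect (\ref{main}).
\end{proof}

Let $K_k$ be the matrix with $i$-th column $\sqrt k\,(\hat x_k^{s_ke_i}-\hat x_k^{-s_ke_i})/(2s_k)$, and set $\Gamma_k=K_k\Sigma_kK_k^T$.

\begin{thm}\label{thm:cov}
Suppose that the conditions of Theorem \ref{thm:poly} hold. Then $\Gamma_k\to\Gamma$ in probability. If also $\operatorname{rank}\Gamma=\dim\T$, then $\operatorname{range}\Gamma_k=\T$ with probability tending to one, and $\Gamma_k^\dagger\to\Gamma^\dagger$ in probability.
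\end{thm}

\begin{proof}
Use the partition from the preceding proof and apply Theorem \ref{thm:poly} to each copy. The term $J^\dagger Z_k$ cancels in the differences, so $K_k\to J^\dagger$ in probability. With Lemma \ref{lem:sigma} this gives the first claim. All copies eventually lie in $x^*+\T$, so $\operatorname{range}\Gamma_k\subset\T$ for large $k$. Under the rank condition $\Gamma$ is positive definite on $\T$, and the other claims follow from continuity of inversion on $\T$.
\end{proof}

\section{Confidence regions and examples}

Suppose first that the conditions of Theorem \ref{thm:poly} hold and $\operatorname{rank}\Gamma=\dim\T\ge1$. By Theorems \ref{thm:poly} and \ref{thm:cov} and Slutsky's theorem, the ellipsoid
\begin{equation}\label{ell}
\bigl\{x\in\hat x_k+\operatorname{range}\Gamma_k:\ k(x-\hat x_k)^T\Gamma_k^\dagger(x-\hat x_k)\le\chi^2_\alpha(\operatorname{rank}\Gamma_k)\bigr\}
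\end{equation}
contains $x^*$ with probability tending to $1-\alpha$.

Under Assumption \ref{ass} alone, even the rate of convergence of $\hat x_k$ is unknown. Monotonicity nevertheless turns each perturbed copy into an inequality for $x^*$. Define
\[
\mathcal R_k=\Bigl\{x\in\C:\ u^T(x-\hat x_k^u)\le\sqrt{\chi^2_\alpha(n)\,(x-\hat x_k^u)^T\Lambda_k(x-\hat x_k^u)}\ \text{ for all }u\in U_k\Bigr\}.
\]

\begin{thm}\label{thm:region}
Suppose that Assumption \ref{ass} holds. Then $\liminf_{k\to\infty}\PP(x^*\in\mathcal R_k)\ge1-\alpha$, and
\[
\lim_{M\to\infty}\liminf_{k\to\infty}\PP\Bigl(\|x-x^*\|\le(2\sqrt n+1)\,\omega\bigl(M/\sqrt k\bigr)\text{ for all }x\in\mathcal R_k\Bigr)=1 .
\]
\end{thm}

\begin{proof}
We have $\hat x_k^u\in S((u-Z_k^u)/\sqrt k)$ and $x^*\in S(0)$. Since $f+\NC$ is monotone,
\begin{equation}\label{cut}
u^T(x^*-\hat x_k^u)\le(Z_k^u)^T(x^*-\hat x_k^u).
\end{equation}
By the Cauchy--Schwarz inequality, $x^*\in\mathcal R_k$ whenever $\max_{u\in U_k}(Z_k^u)^T\Lambda_k^{-1}Z_k^u<\chi^2_\alpha(n)$. By Lemmas \ref{lem:sigma} and \ref{lem:copies}, this maximum converges in distribution to $Z^T(\Sigma+\gamma\mathbf I_n)^{-1}Z$, where $Z\sim\mathcal N(0,\Sigma)$. The limit is a sum of $n$ independent $\chi^2(1)$ variables with weights in $[0,1)$. The portmanteau theorem gives the coverage claim.

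Let $\varrho=\max_{u\in U_k}\|\hat x_k^u-x^*\|$ and $x\in\mathcal R_k$. Choose $u\in U_k$ with $u^T(x-x^*)\ge s_k\|x-x^*\|/\sqrt n$. The inequality for this $u$ and (\ref{s}) give
\[
\frac{s_k}{\sqrt n}\|x-x^*\|-s_k\varrho\le\frac{s_k}{2\sqrt n}\bigl(\|x-x^*\|+\varrho\bigr).
\]
Thus $\|x-x^*\|\le(2\sqrt n+1)\varrho$. Finally, $\varrho\le\omega(M_k/\sqrt k)$ with $M_k=\max_{u\in U_k}\|u-Z_k^u\|$, and $M_k$ is tight by Lemma \ref{lem:copies}.
\end{proof}

The region $\mathcal R_k$ is conservative in general, but the modulus $\omega$ in its size bound cannot be avoided. The same modulus governs local minimax estimation in convex optimization \cite{ZCDL}. We use the usual two-point argument.

Let $F(x,\xi)=f(x)+\xi$, and let $\PP_{k,a}$ be the law of $k$ iid samples from $\mathcal N(-a/\sqrt k,\mathbf I_n)$. Under $\PP_{k,a}$ the solution set is $S(a/\sqrt k)$. Call regions $\mathcal R_k'$ \emph{locally uniformly valid} if
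\[
\liminf_{k\to\infty}\PP_{k,a_k}(w_k\in\mathcal R_k')\ge1-\alpha
\]
for every bounded sequence $a_k$ and all $w_k\in S(a_k/\sqrt k)$.

\begin{thm}\label{thm:size}
Suppose that Assumption \ref{ass} holds in this model at $a=0$. Then $\mathcal R_k$ is locally uniformly valid. Moreover, all locally uniformly valid regions satisfy, for every $t>0$,
\[
\liminf_{k\to\infty}\PP_{k,0}\Bigl(\operatorname{diam}\mathcal R_k'\ge\tfrac12\,\omega\bigl(t/\sqrt k\bigr)\Bigr)\ge1-2\alpha-\frac t2 .
\]
\end{thm}

\begin{proof}
The density of $\PP_{k,a_k}$ with respect to $\PP_{k,0}$ has second moment $e^{\|a_k\|^2}$, which is bounded. Hence $\Sigma_k\to\mathbf I_n$ and $\max_u\|Z_k^u-Z_k\|\to0$ also in $\PP_{k,a_k}$-probability. Under this law $Z_k+a_k$ is standard normal. Inequality (\ref{cut}) holds with $w_k$ in place of $x^*$ and $Z_k^u+a_k$ in place of $Z_k^u$. The coverage argument for Theorem \ref{thm:region} now proves the first claim.

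For the second claim and large $k$, choose $\|a_k\|\le t$ and $w_k\in S(a_k/\sqrt k)$ with $\|w_k-x^*\|\ge\frac12\omega(t/\sqrt k)$. By Pinsker's inequality, $\PP_{k,a_k}$ and $\PP_{k,0}$ are at total variation distance at most $t/2$. So under $\PP_{k,0}$ the region $\mathcal R_k'$ contains both $x^*$ and $w_k$ with probability at least $1-2\alpha-t/2-o(1)$.
\end{proof}

We end with two analytical examples in which the second-order condition of \cite{YL} fails.

\subsection{Stochastic matrix games}

Let $\C$ be a product of two simplices, and let
\[
F\bigl((x^{(1)},x^{(2)}),\xi\bigr)=\bigl(Q(\xi)x^{(2)},\,-Q(\xi)^Tx^{(1)}\bigr),\qquad \E\|Q(\xi)\|^2<\infty .
\]
Then $f(x)=Hx$ with $H$ skew-symmetric, so $x^THx=0$ for all $x$. Suppose that the game with matrix $\E Q(\xi)$ has a unique equilibrium. Every matrix game has a strictly complementary equilibrium \cite{GT}, so condition (ii) of Theorem \ref{thm:poly} holds.

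Condition (iii) holds too. Suppose that $v\in\T$ and $Jv=0$. Then $Hv\in\T^\perp=\operatorname{span}\NC(x^*)$, so $-f(x^*+tv)\in\NC(x^*)=\NC(x^*+tv)$ for small $t$. Uniqueness forces $v=0$. Hence $\sqrt k(\hat x_k-x^*)\dto\mathcal N(0,\Gamma)$ for every such game, and (\ref{ell}) is asymptotically exact under its rank condition.

SDA does not extend to skew-symmetric problems. Identify $\C=\R^2$ with the complex plane, and let $F(x,\xi)=\mathrm ix+\xi$ with standard Gaussian $\xi$. Theorem \ref{thm:poly} applies to this problem. SDA with $\alpha_k=\alpha_0k^{-\beta}$, $\beta\in(1/2,1)$, reads
\[
x_{k+1}=(1-\mathrm i\alpha_k)x_k-\alpha_k\xi_k .
\]
Put $\phi_k=\prod_{j<k}(1-\mathrm i\alpha_j)$. Since $\sum\alpha_k^2<\infty$, the modulus $|\phi_k|$ has a finite positive limit, and $x_k/\phi_k$ converges a.s.\ to a nondegenerate Gaussian vector. So $|x_k|$ has a positive limit, although $x^*=0$.

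The average fails as well. Let $l=\lfloor1/(4\alpha_k)\rfloor$. For $k<j\le k+l$ we have $|\phi_j/\phi_k-1|\le e^{1/4}-1<1/3$, and hence $|x_j/x_k-1|\le1/2$ once $k$ is large. It follows that $|\sum_{j=k+1}^{k+l}x_j|\ge l|x_k|/2$. Because $l/\sqrt k\to\infty$ and $l/k\to0$, the sequence $k^{-1/2}\sum_{j\le k}x_j$ is not tight.

\subsection{A singular Jacobian}

Let $\C=[-1,1]$ and $F(x,\xi)=x^3+\xi$, where $\xi$ has mean zero and variance $\sigma^2\in(0,\infty)$. Then $S(v)=\{v^{1/3}\}$ for $|v|<1$. Theorem \ref{thm:transfer} gives
\[
k^{1/6}\hat x_k\dto Z^{1/3},\qquad Z\sim\mathcal N(0,\sigma^2).
\]
By Theorem \ref{thm:region}, the region $\mathcal R_k$ has diameter $O_P(k^{-1/6})$. In the games above $\omega(t)=O(t)$, and the same procedure gives diameter $O_P(k^{-1/2})$. It does not need to know which case holds.

\section{Appendix}

\begin{lema}\label{lem:h}
The map $h$ is monotone, and for all $v,w\in\R^n$,
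\[
\|h(v)-h(w)\|^2\le3\|v-w\|,\qquad
\bigl(\|v\|^{1/2}+\|w\|^{1/2}\bigr)\,(h(v)-h(w))^T(v-w)\ge\|v-w\|^2 .
\]
\end{lema}

\begin{proof}
Let $a=\|v\|$, $b=\|w\|$ and $v^Tw=ab(1-t)$ with $t\in[0,2]$. Then
\begin{align*}
\|v-w\|^2&=(a-b)^2+2abt,\\
\|h(v)-h(w)\|^2&=(\sqrt a-\sqrt b)^2+2\sqrt{ab}\,t,\\
(h(v)-h(w))^T(v-w)&=(\sqrt a-\sqrt b)(a-b)+\sqrt{ab}\,(\sqrt a+\sqrt b)\,t\ \ge0 .
\end{align*}
The first inequality follows from $(\sqrt a-\sqrt b)^2\le|a-b|\le\|v-w\|$ and $2\sqrt{ab}\,t=\sqrt{2abt}\sqrt{2t}\le2\|v-w\|$. For the second, multiply the last identity by $\sqrt a+\sqrt b$ and use $\sqrt{ab}(\sqrt a+\sqrt b)^2\ge2ab$.
\end{proof}

The next fact is standard in the theory of maximal monotone operators. We include a direct proof.

\begin{lema}\label{lem:omega}
Suppose that Assumption \ref{ass} holds. Then $\omega(t)\to0$ as $t\downarrow0$.
\end{lema}

\begin{proof}
Otherwise there are $\delta>0$, $v_j\to0$ and $y_j\in S(v_j)$ with $\|y_j-x^*\|\ge\delta$. Put $t_j=\delta/\|y_j-x^*\|$ and $w_j=x^*+t_j(y_j-x^*)\in\C$. Along a subsequence, $w_j\to w\in\C$ with $\|w-x^*\|=\delta$. For $x\in\C$, monotonicity gives $f(x)^T(x-x^*)\ge0$ and $f(x)^T(x-y_j)\ge v_j^T(x-y_j)$. Hence
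\[
f(x)^T(x-w_j)\ge t_jv_j^T(x-y_j)\ge-\|v_j\|\bigl(\|x-x^*\|+\delta\bigr)\to0 .
\]
So $f(x)^T(x-w)\ge0$ for all $x\in\C$. Take $x=w+s(y-w)$ with $y\in\C$, divide by $s$ and let $s\downarrow0$. This shows that $w$ solves (\ref{svi}), contradicting uniqueness.
\end{proof}

\begin{lema}\label{lem:rec}
Suppose that $\lambda>0$ and that real sequences satisfy $a_k\le(1-\lambda/k)a_{k-1}+c_k/k$ for all large $k$. Then $\limsup a_k\le\limsup c_k/\lambda$.
\end{lema}

\begin{proof}
If $c'>\limsup c_k$, then $a_k-c'/\lambda\le(1-\lambda/k)(a_{k-1}-c'/\lambda)$ for large $k$. The factors $1-\lambda/k$ are eventually positive, and their products tend to zero.
\end{proof}

\end{document}
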